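# Exact separation in sup-norm testing over translation invariant smoothness classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f\in\mathbf L_2(\mathbf R^d)$ is observed on $\mathbf R^d$ in Gaussian white noise of level $\varepsilon\to0$. We test $f\equiv0$ against the functions of a class $\mathcal F$ whose sup-norm on the unit cube is at least $C\psi_\varepsilon$. The class is a closed ball of any translation invariant semi-norm satisfying three qualitative conditions: stability under slight stretching, uniform approximation by band-limited functions, and a bound on the cost of removing low frequencies. No scaling law or rate of approximation is assumed.

We prove that testing is consistent for $C>1$ and asymptotically impossible for $C<1$, when $\psi_\varepsilon$ is the value of an optimal recovery problem with one energy constraint for each frequency ellipsoid. Kernel tests attain this boundary, and the minimax risk of estimation in sup-norm lies asymptotically between $\psi_\varepsilon/2$ and $\psi_\varepsilon$. For the $\mathbf L_2$-Sobolev classes of mixed smoothness $\beta>1/2$ we compute the exact constant in every dimension. Its form changes at $d=3$.

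## 1. Introduction

Suppose that we observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbf R^d, \tag{1}$$
where $f\in\mathbf L_2=\mathbf L_2(\mathbf R^d)$ is an unknown real signal and $dW$ is standard Gaussian white noise. We have to decide between $H_0:f\equiv0$ and
$$H_1:\ f\in\Lambda_\varepsilon(C)=\{f\in\mathcal F:\ \|f\|_\infty\ge C\psi_\varepsilon\}.$$
Throughout, $\|f\|_\infty$ is the supremum of $|f|$ over $[0,1]^d$, and
$$\mathcal F=\{f\in\mathbf L_2:\ \rho(f)\le L\},$$
where $L>0$ and $\rho$ is a semi-norm measuring smoothness. The risk of a test $T$ with values in $\{0,1\}$ is
$$r_\varepsilon(C,T)=\mathbf P_0(T=1)+\sup_{f\in\Lambda_\varepsilon(C)}\mathbf P_f(T=0),$$
a supremum over the empty set being zero. We look for $\psi_\varepsilon$ such that the minimal risk tends to 1 for $C<1$ and to 0 for $C>1$. Such a function gives both the minimax rate of testing and the exact separation constant. See Ingster (1993) for the general framework.

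For observations on $[0,1]$, this problem was solved by Lepski (1993) for Hölder smoothness at most one, and by Lepski and Tsybakov (2000) for the Hölder and Sobolev scales. Their semi-norms are renormalizable in the sense of Donoho and Low (1992): $\rho(f(b\,\cdot))=b^\alpha\rho(f)$. The answer is
$$\psi_\varepsilon\sim g^*L^{\frac1{2\alpha+1}}\Big(\frac{4\varepsilon^2\ln(1/\varepsilon)}{2\alpha+1}\Big)^{\frac\alpha{2\alpha+1}},\qquad g^*=\sup\{g(0):\|g\|_2\le1,\ \rho(g)\le1\}. \tag{2}$$
Here $g^*$ is the value of an optimal recovery problem. The same problem governs sup-norm estimation on Hölder classes (Korostelev (1993), Donoho (1994a), and Bertin (2004) in the anisotropic case). Later work on exact testing concerns adaptation, other observation schemes and multivariate Hölder classes: see Dümbgen and Spokoiny (2001), Rohde (2008), Datta and Sen (2021), and Brutsche and Riepl (2026). In these testing results the hardest alternative is a rescaled bump, placed in one of many disjoint cells.

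This leaves open whether the link with optimal recovery is a general law or a consequence of scaling. Classes of mixed smoothness show the difficulty. There, bumps of the same volume $h$ but of very different shapes contribute equally to $f(0)$. Up to logarithms, there are $h^{-1}$ degrees of freedom but $h^{-d}$ distinguishable positions of a peak, and the corresponding signals are strongly correlated. Exact asymptotics for such classes are known for $\mathbf L_2$ separation (Ingster and Sapatinas (2009)), but to our knowledge not for the sup-norm.

We show that there is a general law, in which the single $\mathbf L_2$ constraint of (2) is replaced by a family of constraints. Let $\hat f$ be the unitary Fourier transform. For a symmetric set $B$, let $S_Bf$ be the function with Fourier transform $\hat f I_B$. Let $\mathcal E$ be the family of ellipsoids centered at zero and containing the unit ball, and let $v(B)$ be the product of the semi-axes of $B$. Define
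$$\boxed{\ \psi_\varepsilon=\sup\big\{f(0):\ \rho(f)\le L,\quad \|S_Bf\|_2^2\le2\varepsilon^2\ln v(B)\ \text{ for all }B\in\mathcal E\big\}.\ } \tag{3}$$
A function with spectrum in $B$ has at most about $v(B)$ essentially different translates in the unit cube. Hence it cannot be hidden in the noise if its energy exceeds $2\varepsilon^2\ln v(B)$ by a fixed factor. We prove that, under conditions (i)–(iv) of Section 2, these are the only obstructions, and that a kernel test attains the boundary (3).

For renormalizable semi-norms, (3) reduces to (2). For mixed smoothness in dimension $d\ge3$, a continuum of constraints is active. The exact constant then involves the law of the largest of $d$ uniform spacings.

The upper bound uses convex duality, as in Donoho (1994b), for the norm given by the expected supremum of a stationary Gaussian field (cf. Marcus and Pisier (1981)). The main work is in the lower bound. We average a near solution of (3) over small dilations, which confines its correlation with a translate to a slab of frequencies. We then reduce all slabs to a bounded number of ellipsoids at each scale, by a sampling argument in the spirit of Clarkson (1987). The last step is a truncated second moment calculation, of the kind used by Ingster (1993) and, with simultaneous constraints, by Bolthausen and Kistler (2006) for their random energy model.

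We observe on the whole space and do not study boundary effects. The lower bounds hold a fortiori for any smaller observation domain.

## 2. Main results

Write $B_R$ for the ball of radius $R$ centered at zero. Fix an even $C^\infty$ function $\Theta$ with $I_{B_1}\le\Theta\le I_{B_2}$, and let $V_Rf$ have Fourier transform $\Theta(\xi/R)\hat f(\xi)$. By a *cut-off* we mean the characteristic function $\chi$ of a symmetric probability measure on $B_1$. In particular, $\chi\equiv1$ is a cut-off.

Let $\rho:\mathbf L_2\to[0,\infty]$ satisfy the following conditions.

**(i)** It is a lower semi-continuous, translation invariant semi-norm.

**(ii)** For $\lambda\le1$ close to 1 we have $\rho(f(\lambda\,\cdot))\le c(\lambda)\rho(f)$, where $c(\lambda)\to1$ as $\lambda\uparrow1$.

**(iii)** $\tau(R)=\sup_{\rho(f)\le1}\operatorname{ess\,sup}_{\mathbf R^d}|f-V_Rf|\to0$ as $R\to\infty$.

**(iv)** For every $\delta>0$ there are a cut-off $\chi$ and constants $A$, $A_R$ such that, for all $f$ and all $R\ge1$,
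$$\rho(\chi f)\le(1+\delta)\rho(f)+A\|V_1f\|_2,\qquad \rho(\chi V_Rf)\le A_R\|V_Rf\|_2 .$$

By (iii), each $f\in\mathcal F$ has a bounded continuous version, which we always use, and (3) is finite. Condition (iv) holds with $\chi\equiv1$ whenever $\rho$ is bounded by a multiple of the $\mathbf L_2$ norm on each space of functions with spectrum in a fixed ball.

For example, all four conditions hold for
$$\rho^2(f)=\int w(\xi)|\hat f(\xi)|^2d\xi \tag{4}$$
if $w$ is even, positive, locally bounded and nondecreasing along rays, and $1/w$ is integrable. One takes $c(\lambda)=\lambda^{-d/2}$ and $\chi\equiv1$. Hölder and $\mathbf L_p$-Sobolev classes are treated in Section 5.

From now on $\psi_\varepsilon$ is given by (3).

**Theorem 1.** *Assume (i)–(iv). Then, for every $0<C<1$,*
$$\lim_{\varepsilon\to0}\ \inf_T\ r_\varepsilon(C,T)=1 .$$

For a band-limited kernel $K\in\mathbf L_2$ put
$$f_K(t)=\int K(u-t)\,dY(u),\qquad Z_K(t)=\int K(u-t)\,dW(u),$$
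$$b(K)=\sup_{f\in\mathcal F}|f(0)-(K,f)|,$$
where $(\cdot,\cdot)$ is the scalar product of $\mathbf L_2$.

**Theorem 2.** *Assume (i)–(iv). There exist band-limited kernels $K=K_\varepsilon$ and numbers $z=z_\varepsilon\to\infty$ such that*
$$b(K)+\varepsilon\mathbf E\|Z_K\|_\infty+2\varepsilon z\|K\|_2\le(1+o(1))\psi_\varepsilon . \tag{5}$$
*For any such choice, the test*
$$T^*_\varepsilon=I\big\{\|f_K\|_\infty>\varepsilon\mathbf E\|Z_K\|_\infty+\varepsilon z\|K\|_2\big\}$$
*satisfies $r_\varepsilon(C,T_\varepsilon^*)\to0$ for every $C>1$.*

Thus $\psi_\varepsilon$ is the exact separation boundary for any prescribed sum of errors in $(0,1)$. It also gives the rate of estimation.

**Corollary 1.** *Assume (i)–(iv), and let $\mathcal R_\varepsilon=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|_\infty$, where the infimum is over all estimators. Then*
$$(1/2-o(1))\,\psi_\varepsilon\le\mathcal R_\varepsilon\le(1+o(1))\,\psi_\varepsilon .$$
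*The upper bound holds for the linear estimator $f_K$ of Theorem 2.*

We do not determine the exact constant of estimation within this interval.

We now solve (3) for the Sobolev class of mixed smoothness. This is (4) with
$$w(\xi)=\prod_{i=1}^d(1+\xi_i^2)^\beta,\qquad\beta>1/2 . \tag{6}$$
Let $s$ be uniformly distributed on the simplex $\{s_i\ge0,\ s_1+\dots+s_d=1\}$, and let $M=\max_is_i$. For $d\ge3$ the distribution function of $M$ is (Fisher (1929))
$$F(a)=\sum_{k=0}^d(-1)^k\binom dk(1-ka)_+^{d-1}.$$
Let $a_d$ maximize $F(a)/a$ on $(0,1]$. For $0\le a<1$ define
$$U(a)=\begin{cases}d,&d\le2,\\ d/F'(\max(a,a_d)),&d\ge3,\end{cases}$$
and put
$$q=\frac{2\beta-1}{4\beta-1},\qquad \kappa=\big(\mathbf E\,U^q(M)\big)^{1/q}.$$

**Theorem 3.** *For the class given by (4) and (6), with $d\ge1$ and $\beta>1/2$ fixed,*
$$\psi_\varepsilon\sim\frac{c_\beta L^{\frac1{2\beta}}}{\sqrt{(d-1)!}}\Big(\frac{\ln(1/\varepsilon)}{\pi\beta}\Big)^{\frac{d-1}2}\Big(\frac{2\kappa}\beta\,\varepsilon^2\ln\frac1\varepsilon\Big)^{\frac{2\beta-1}{4\beta}}, \tag{7}$$
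*where $c_\beta=(2\beta-1)^{-\frac{2\beta-1}{4\beta}}\big(\sin\frac\pi{2\beta}\big)^{-1/2}$. We have $\kappa=d$ for $d\le2$ and $1<\kappa<d$ for $d\ge3$. For fixed $\beta$, $\kappa=O(\ln d)$ as $d\to\infty$.*

The number $c_\beta$ is the constant of Taikov (1968), and for $d=1$ formula (7) agrees with Lepski and Tsybakov (2000). Counting degrees of freedom would suggest $\kappa=1$, and counting positions would suggest $\kappa=d$. For $d\ge3$ both counts are wrong, and $\kappa$ depends on $\beta$.

## 3. Preliminary lemmas

Conditions (i)–(iv) are assumed in this section and the next. Since the balls of $\rho$ are closed and convex, an $\mathbf L_2$-valued average of elements of a ball belongs to that ball. We use this without further mention.

### 3.1. Properties of the extremal problem

Fix a Schwartz probability density $\phi$ with spectrum in $B_1$, and put $\phi_R=R^d\phi(R\,\cdot)$.

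**Lemma 1.** *Let $\rho(f)<\infty$ and $R\ge1$. The constants below do not depend on $f$.*

*(a) Let $\delta>0$ and $m=\|S_{B_{2R+2}}f\|_2$. There is a function $g$ with $\hat g=0$ on $B_R$ such that*
$$\rho(g)\le(1+\delta)\rho(f)+c(\delta,R)m,\qquad |g(0)-f(0)|\le c(\delta,R)m,$$
$$\|g\|_2\le\|f\|_2,\qquad \|S_Bg\|_2\le\|S_{2B}f\|_2\quad\text{for all }B\in\mathcal E.$$

*(b) We have $\rho(f*\phi_R)\le\rho(f)$ and $\|S_B(f*\phi_R)\|_2\le\|S_{B\cap B_R}f\|_2$. For all large $r$,*
$$|f(0)-f*\phi_R(0)|\le2\tau(r)\rho(f)+c(r)R^{-1}\|S_{B_{2r}}f\|_2 .$$

*Proof of Lemma 1.* (a) Take $g=\chi\cdot(f-V_{R+1}f)$, with $\chi$ from (iv). The first bound follows from (iv). The second follows from $\chi(0)=1$ and the Cauchy–Schwarz inequality in the frequency domain. The function $\hat g$ is an average of translates, by vectors of $B_1$, of a function which vanishes on $B_{R+1}$ and is dominated by $|\hat f|$. Since $B+B_1\subset2B$, the remaining assertions follow.

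(b) The function $f*\phi_R$ is an average of translates of $f$. The corresponding Fourier multiplier is bounded by $I_{B_R}$ in modulus. For the last bound write $f=(f-V_rf)+V_rf$, and note that $|\nabla V_rf|$ is bounded by a constant depending on $r$ times $\|S_{B_{2r}}f\|_2$. ∎

For $z\ge0$, let $\psi_\varepsilon(z)$ be the value of (3) with the relaxed constraints
$$\|S_Bf\|_2\le\varepsilon\big(\sqrt{2\ln v(B)}+z\big),\qquad B\in\mathcal E .$$
We shall often use the following observation:
$$B\in\mathcal E,\ B\not\subset B_R\quad\Longrightarrow\quad v(B)>R . \tag{8}$$

**Lemma 2.** *We have $\psi_\varepsilon/\varepsilon\to\infty$. Fix $z\ge0$, $0<\delta<1$ and $R_0\ge1$. For all small $\varepsilon$ there is a function $g$ satisfying the constraints of (3), with $\hat g=0$ on $B_{R_0}$ and $g(0)\ge(1-\delta)\psi_\varepsilon(z)$. In particular, $\psi_\varepsilon(z)\sim\psi_\varepsilon$.*

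*Proof of Lemma 2.* Let $\hat k$ be a positive multiple of the indicator of $B_R\setminus B_4$, with $\|k\|_2=1$. Let $\chi$ be as in (iv). For small $\varepsilon$ the function $\varepsilon\chi k$ belongs to $\mathcal F$. Its norm is at most $\varepsilon$ and its Fourier transform vanishes on $B_3$, so by (8) it is feasible in (3). Since $k(0)\to\infty$ as $R\to\infty$, the first assertion follows.

Next fix $\delta'>0$, and choose $R\ge R_0$ so that
$$\sqrt{2\ln(2^dv)}+z\le(1+2\delta')\sqrt{2\ln v}\qquad\text{for }v\ge R.$$
Take $f$ feasible for $\psi_\varepsilon(z)$ with $f(0)\ge(1-\delta')\psi_\varepsilon(z)$, and apply Lemma 1(a) with $\delta'$ and $R$. Here $m=O(\varepsilon)$. By (8), the resulting function divided by $1+2\delta'$ is feasible in (3) for small $\varepsilon$. Its value at zero is $(f(0)+O(\varepsilon))/(1+2\delta')$. It remains to take $\delta'$ small and to use $\varepsilon=o(\psi_\varepsilon)$. ∎

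Let $\psi^\square_\varepsilon$ be the value of (3) when the ellipsoids are replaced by the boxes $\Pi_b=\prod[-b_i,b_i]$, $b_i\ge1$, with $v(\Pi_b)=\prod b_i$.

**Lemma 3.** *Suppose that (ii) also holds for the maps $f\mapsto f(\lambda_1t_1,\dots,\lambda_dt_d)$ as all $\lambda_i\uparrow1$. Then $\psi_\varepsilon^\square\sim\psi_\varepsilon$.*

*Proof of Lemma 3.* The box $\Pi_b$ lies in the ellipsoid with semi-axes $\sqrt d\,b_i$. It lies in $B_{R_0}$ unless $\prod b_i>R_0/\sqrt d$. Hence, for large $R_0$, the function of Lemma 2 divided by $1+\delta$ is feasible for $\psi_\varepsilon^\square$. This gives $\liminf\psi^\square_\varepsilon/\psi_\varepsilon\ge1$.

Conversely, let $f$ be feasible for $\psi_\varepsilon^\square$, with $f(0)\ge0$. Let $g$ be the average of
$$e^{-(y_1+\dots+y_d)/2}f(e^{-y_1}t_1,\dots,e^{-y_d}t_d)$$
over $y\in[0,\eta]^d$. We fix $\eta=\eta(\delta)\le1$ so small that $\rho(g)\le(1+\delta)L$ and $g(0)\ge(1-\delta)f(0)$.

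Take $B\in\mathcal E$, write $v=v(B)$, and let $2b_i$ be the length of the intersection of $B$ with the $i$th axis. Then $B\subset[-v,v]^d$, and $\prod b_i\le v$ by Hadamard's inequality. Every chord of $B$ parallel to the $i$th axis has length at most $2b_i$.

Let $f_1$ be $f$ averaged in the coordinates $2,\dots,d$ only. For $\xi\in B$, the Cauchy–Schwarz inequality gives
$$|\hat g(\xi)|^2\le\frac1{\eta|\xi_1|}\int_{|x|\le ev}|\hat f_1(x,\xi_2,\dots,\xi_d)|^2dx .$$
So, for $D\ge1$, the integral of $|\hat g|^2$ over $B\cap\{|\xi_1|>Db_1\}$ is at most
$$\frac2{\eta D}\|S_{[-ev,ev]^d}f\|_2^2\le\frac{4d\varepsilon^2}{\eta D}(1+\ln v).$$
The same holds for the other coordinates. The rest of $B$ lies in $\Pi_{Db}$, and $\|S_{\Pi_{Db}}g\|_2\le\|S_{\Pi_{eDb}}f\|_2$. Therefore
$$\|S_Bg\|_2^2\le2\varepsilon^2\Big(1+\frac{2d^2}{\eta D}\Big)\big(\ln v+d\ln(eD)\big).$$
For a large fixed $D$, the function $g/(1+\delta)$ is feasible for $\psi_\varepsilon(z)$ with $z=\sqrt{2d\ln(eD)}$. Lemma 2 completes the proof. ∎

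### 3.2. Supremum of a Gaussian field

We use Dudley's entropy bound and Borell's inequality (see Adler and Taylor (2007)). The latter states that a continuous centered Gaussian field on a compact set, with variances at most 1, satisfies
$$\mathbf P(\sup|Z|>\mathbf E\sup|Z|+x)\le e^{-x^2/2},\qquad x>0. \tag{9}$$

**Lemma 4.** *There is $c_0=c_0(d)$ such that, for every $K$ with spectrum in $B\in\mathcal E$,*
$$\mathbf E\|Z_K\|_\infty\le\big(\sqrt{2\ln v(B)}+c_0\big)\|K\|_2 .$$

*Proof of Lemma 4.* Let $\|K\|_2=1$. Use orthonormal coordinates along the axes of $B$, whose semi-axes are $b_i\ge1$. Then
$$\mathbf E(Z_K(t)-Z_K(t'))^2\le\sum b_i^2(t_i-t'_i)^2 .$$
By Dudley's bound the field has a continuous version, and the expected supremum of $|Z_K|$ on a box with sides $1/b_i$ is at most $c(d)$. The unit cube is covered by $J\le(2\sqrt d)^dv(B)$ such boxes. By (9) and the union bound,
$$\mathbf P\big(\|Z_K\|_\infty>c(d)+\sqrt{2\ln J}+x\big)\le e^{-x^2/2}.$$
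Integration over $x>0$ proves the lemma. ∎

### 3.3. Likelihood ratio of a random translate

We denote Lebesgue measure by $|\cdot|$.

**Lemma 5.** *For every $\zeta>0$ there is $k_0=k_0(d,\zeta)$ with the following property. Let $\mu$ be a finite Borel measure on $\mathbf R^d$, and let $D\ge1$. Then $[-1,1]^d$ can be partitioned into at most $k_0$ Borel sets $T$, each with an ellipsoid $B_T\in\mathcal E$, such that*
$$|T|\le\frac{(2dD)^d}{v(B_T)},\qquad \mu\{\xi\notin B_T:\ |t\cdot\xi|\le D\}\le\zeta\mu(\mathbf R^d)\quad\text{for all }t\in T .$$

*Proof of Lemma 5.* Consider the sets $\Sigma\setminus P$, where $\Sigma$ is a slab and $P$ is a parallelepiped. They are Boolean combinations of $2d+2$ half-spaces, so their VC dimension is bounded in terms of $d$. By the net theorem (Vapnik and Chervonenkis (1971), Haussler and Welzl (1987)), there is a finite set $X$, of cardinality bounded in terms of $d$ and $\zeta$, which meets every such set of measure greater than $\zeta\mu(\mathbf R^d)$. Add the $d$ unit coordinate vectors to $X$.

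For $t\in[-1,1]^d$, the slab $\Sigma=\{\xi:|t\cdot\xi|\le D\}$ contains the coordinate vectors. Among the $d\times d$ matrices with columns in $X\cap\Sigma$, choose a matrix $\Xi$ with the largest $|\det\Xi|$, breaking ties by a fixed order. Then $|\det\Xi|\ge1$. By Cramer's rule, $P=\Xi[-1,1]^d$ contains $X\cap\Sigma$. Hence $\mu(\Sigma\setminus P)\le\zeta\mu(\mathbf R^d)$.

Partition the cube according to the chosen matrix, and put $B_T=d\,\Xi B_1$. Since $P$ contains the coordinate vectors, $B_1\subset\sqrt d\,P\subset B_T$. Finally, $v(B_T)=d^d|\det\Xi|$, while $\Xi^\top t\in[-D,D]^d$ for $t\in T$. This gives the volume bound. ∎

For $0<\eta\le1$ define
$$\bar g(t)=\frac1\eta\int_0^\eta e^{-yd/2}g(e^{-y}t)\,dy,\qquad \bar g_u=\bar g(\cdot-u). \tag{10}$$
Write $W(h)=\int h\,dW$. The fields indexed by $u$ below are mean square continuous, and we take measurable versions.

**Lemma 6.** *Fix $0<\delta<1$ and $0<\eta\le1$. Suppose that $g\in\mathbf L_2$ satisfies*
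$$\hat g=0\ \text{ on }B_R,\qquad\|S_Bg\|_2^2\le2(1-\delta)\ln v(B)\quad\text{for all }B\in\mathcal E .$$
*Put*
$$\mathcal L=\int_{[0,1]^d}\exp\big(W(\bar g_u)-\|\bar g\|_2^2/2\big)\,du .$$
*Then $\mathbf E|\mathcal L-1|\to0$ as $R\to\infty$, uniformly in $g$.*

*Proof of Lemma 6.* Let $\mu$ be the measure with density $|\hat{\bar g}|^2$. By Minkowski's inequality,
$$\mu(B)\le\|S_{eB}\,g\|_2^2\le2(1-\delta)\ln v(B)+2d,\qquad B\in\mathcal E, \tag{11}$$
and $\mu$ vanishes on $B_{R/e}$. Put $n_0=2\ln(R/e)$, which we assume large. In this proof $n$ runs over $n_0,2n_0,4n_0,\dots$. Let
$$\Omega_n=B_{e^n},\qquad\Gamma_n=\{e^{n/2}<|\xi|\le e^n\}.$$
The shells $\Gamma_n$ carry $\mu$, and
$$\mu(\Omega_n)\le\|S_{e\Omega_n}g\|_2^2\le4dn . \tag{12}$$

*Step 1: oscillation outside a slab.* Let $\Sigma_n(t)=\{\xi:|t\cdot\xi|\le n^2\}$. Suppose that a Borel set $H\subset\Omega_n\setminus\Sigma_n(t)$ meets every ray from the origin in an interval. We claim that
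$$\Big|\int_H\cos(t\cdot\xi)\,\mu(d\xi)\Big|\le\frac{c_1}n,\qquad c_1=\frac{32d}\eta . \tag{13}$$
Write $\xi=e^x\omega$ with $|\omega|=1$, and put $G_\omega(x)=e^{xd/2}\hat g(e^x\omega)$. In these coordinates $\mu$ has density
$$m_\omega(x)=\Big|\frac1\eta\int_x^{x+\eta}G_\omega(y)\,dy\Big|^2 .$$
For almost every $\omega$ this function is absolutely continuous and vanishes near $-\infty$. The Cauchy–Schwarz inequality gives
$$\int_{-\infty}^n|m'_\omega|\le\frac4\eta\int_{-\infty}^{n+1}|G_\omega|^2 .$$
We have $|\int_a^by^{-1}\cos y\,dy|\le2/a$ for $0<a<b$. Hence the integral of $\cos(e^xt\cdot\omega)$ over any interval on which $e^x|t\cdot\omega|\ge n^2$ is at most $2/n^2$ in modulus. Writing $m_\omega$ as the integral of its derivative, we see that the ray $\omega$ contributes at most $2n^{-2}\int_{-\infty}^n|m_\omega'|$. Integration over $\omega$ and (12) prove (13).

*Step 2: exceptional shifts.* Define
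$$E_n=\{t\in[-1,1]^d:\ \mu(\Gamma_n\cap\Sigma_n(t))>1/n\}.$$
For fixed $\xi\in\Gamma_n$, the set of $t\in[-1,1]^d$ with $\xi\in\Sigma_n(t)$ has measure at most $2^d\sqrt d\,n^2e^{-n/2}$. Fubini's theorem, Markov's inequality and (12) give, for large $n_0$,
$$|E_n|\le e^{-n/3}. \tag{14}$$
In particular, almost every $t$ lies in finitely many of the sets $E_n$.

If $t\notin E_n$, then (13) gives
$$\Big|\int_{\Gamma_n}\cos(t\cdot\xi)\,\mu(d\xi)\Big|\le\frac{c_1+1}n. \tag{15}$$
Put $\Delta=2(c_1+1)/n_0$. Summing (15), we get
$$\int\cos(t\cdot\xi)\,\mu(d\xi)\le\Delta\qquad\text{for }t\in[-1,1]^d\setminus\textstyle\bigcup_nE_n . \tag{16}$$

*Step 3: grouping the exceptional shifts.* For each $n$, apply Lemma 5 to the restriction of $\mu$ to $\Omega_n$, with $D=n^2$ and $\zeta=\delta/(48d)$. For a cell $T$ of the resulting partition put
$$T'=(T\cap E_n)\setminus\bigcup_{n'>n}E_{n'},\qquad A=A_{n,T}=B_T\cap\Omega_n .$$
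The sets $T'$ cover $\bigcup E_n$ up to a null set.

Let $t\in T'$, and split $A^c$ into three parts:

- The part $(\Omega_n\cap\Sigma_n(t))\setminus B_T$ has mass at most $\delta n/12$, by Lemma 5 and (12).
- The part $\Omega_n\setminus(\Sigma_n(t)\cup B_T)$ meets every ray in an interval, so (13) applies to it.
- The part $\Omega_n^c$ consists of shells to which (15) applies.

Consequently,
$$\int_{A^c}\cos(t\cdot\xi)\,\mu(d\xi)\le\frac{\delta n}{12}+\Delta,\qquad t\in T' . \tag{17}$$
Moreover, $|T'|\le|E_n|^\delta|T|^{1-\delta}$. Together with (11), (14) and Lemma 5, this gives
$$|T'|\,e^{\mu(A)/2}\le e^d(2dn^2)^de^{-\delta n/3}. \tag{18}$$

*Step 4: the second moment.* For a symmetric set $A$ let
$$\ell_u^A=\exp\big(W(S_A\bar g_u)-\mu(A)/2\big),$$
and put $\ell_u=\ell_u^{\mathbf R^d}$. Then $\ell_u=\ell_u^A\ell_u^{A^c}$, and the fields $\ell^A$ and $\ell^{A^c}$ are independent. Let $\mathcal G_u$ be the event that
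$$\ell_u^A\le\exp\big(\mu(A)/2+\delta n/12\big)\qquad\text{for all pairs }(n,T),\ A=A_{n,T}.$$
Put $\tilde{\mathcal L}=\int_{[0,1]^d}\ell_uI(\mathcal G_u)\,du$.

Under the probability measure with density $\ell_u$, the variable $W(S_A\bar g_u)$ is normal with mean and variance both equal to $\mu(A)\le4dn$. Therefore
$$\mathbf E(\mathcal L-\tilde{\mathcal L})=1-\mathbf E\tilde{\mathcal L}\le k_0\sum_n\exp\Big(-\frac{\delta^2n}{1152\,d}\Big)\to0 \tag{19}$$
as $n_0\to\infty$.

If $u-u'\notin\bigcup E_n$, then $\mathbf E\ell_u\ell_{u'}\le e^\Delta$ by (16). If $u-u'\in T'$, then independence and (17) give
$$\mathbf E\big[\ell_uI(\mathcal G_u)\ell_{u'}\big]\le e^{\mu(A)/2+\delta n/12}\ \mathbf E\ell_{u'}^A\ \mathbf E\big[\ell_u^{A^c}\ell_{u'}^{A^c}\big]\le e^{\mu(A)/2+\delta n/6+\Delta}.$$
The difference of two independent uniform points of $[0,1]^d$ has density at most 1. Hence, by (18),
$$\mathbf E\tilde{\mathcal L}^2\le e^\Delta\Big(1+k_0e^d\sum_n(2dn^2)^de^{-\delta n/6}\Big)\to1 .$$
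With (19) this shows that $\mathbf E(\tilde{\mathcal L}-1)^2\to0$, and then that $\mathbf E|\mathcal L-1|\to0$. None of the bounds depends on $g$. ∎

### 3.4. The largest spacing

The next lemma describes the optimal allocation of energy in Theorem 3. It is a continuous instance of the lexicographically optimal base of Fujishige (1980).

**Lemma 7.** *The function $U$ is continuous and nondecreasing on $[0,1)$. For $0<y\le1$ and $a_1,\dots,a_d\ge0$,*
$$\mathbf E\,U^y(M)=d\int_0^1U^{y-1}, \tag{20}$$
$$\mathbf E\big[U(M)I\{s_i\le a_i\text{ for all }i\}\big]\le\sum_ia_i . \tag{21}$$

*Proof of Lemma 7.* In (21) we may assume that all $a_i\le1$. For $d\le2$ the assertions are immediate, since the left side of (21) equals $I\{a_1=1\}$ or $2(a_1+a_2-1)_+$.

Let $d\ge3$, and write $a_*$ for the maximizer of $F(a)/a$. The density $F'$ is continuous and vanishes outside $(1/d,1)$. It is proportional to the volume of the section $\{s_1=a\}$ of the convex part of the simplex where $s_1$ is the largest coordinate. By the Brunn–Minkowski inequality, $F'$ is log-concave.

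Since $F'(1)=0$, we have $a_*<1$ and $F'(a_*)=F(a_*)/a_*$. This is the mean of $F'$ on $[0,a_*]$, so $F'$ takes a larger value to the left of $a_*$. Hence $F'$ decreases strictly on $[a_*,1]$. It follows that $a_*$ is unique and $U$ is nondecreasing.

The measure $U\,dF$ gives mass $d\cdot a_*$ to $[0,a_*]$, where $U$ is constant, and has density $d$ on $(a_*,1)$. This proves (20).

Let $H(\mathbf a)$ be the right side of (21) minus the left side. It is continuous and symmetric on $[0,1]^d$. With coordinatewise maxima and minima,
$$H(\mathbf a\vee\mathbf a')+H(\mathbf a\wedge\mathbf a')\le H(\mathbf a)+H(\mathbf a').$$
So the set of minimizers of $H$ is closed under permutations and under $\vee$, and it contains a point $(a,\dots,a)$. At such a point, $H=0$ if $a\ge a_*$. If $a<a_*$, then $H=d\cdot(a-a_*F(a)/F(a_*))\ge0$. This proves (21). ∎

## 4. Proofs of Theorems 1–3

*Proof of Theorem 1.* Choose $\delta>0$ with $(1-\delta)^3\ge C$. By (ii), there is $0<\eta\le1$ such that the operation (10) satisfies $\rho(\bar g)\le(1+\delta)\rho(g)$, and $\bar g(0)\ge(1-\delta)g(0)$ whenever $g(0)\ge0$.

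Fix $R$, and take $g$ from Lemma 2 with $z=0$ and $R_0=R$. The functions $f_u=(1-\delta)\bar g_u$, $u\in[0,1]^d$, satisfy
$$\rho(f_u)\le L,\qquad f_u(u)\ge(1-\delta)^3\psi_\varepsilon .$$
Thus they belong to $\Lambda_\varepsilon(C)$. Let $\bar{\mathbf P}=\int_{[0,1]^d}\mathbf P_{f_u}du$. The ratio $d\bar{\mathbf P}/d\mathbf P_0$ is the variable $\mathcal L$ of Lemma 6 for the function $(1-\delta)g/\varepsilon$, which satisfies the assumptions of that lemma. For every test $T$,
$$r_\varepsilon(C,T)\ge\mathbf P_0(T=1)+\bar{\mathbf P}(T=0)\ge1-\tfrac12\mathbf E|\mathcal L-1| .$$
Let $\varepsilon\to0$ and then $R\to\infty$. Since a constant test has risk 1, the theorem follows. ∎

*Proof of Theorem 2.* Fix $z>0$ and $\varepsilon$. Let $H_R$ be the subspace of functions in $\mathbf L_2$ with spectrum in $B_R$. By Lemma 4,
$$N(K)=\mathbf E\|Z_K\|_\infty+2z\|K\|_2$$
is a norm on $H_R$ equivalent to the $\mathbf L_2$ norm. Let $N^*$ be its dual norm. If $N^*(h)\le\varepsilon$, then $\|S_Bh\|_2^2=(S_Bh,h)\le\varepsilon N(S_Bh)$. So Lemma 4 gives
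$$\|S_Bh\|_2\le\varepsilon\big(\sqrt{2\ln v(B)}+c_0+2z\big),\qquad B\in\mathcal E . \tag{22}$$

Suppose that $\rho(f)\le L$ and $N^*(S_{B_R}f)\le\varepsilon$. By (22) and Lemma 1(b), the function $f*\phi_R$ is feasible for $\psi_\varepsilon(c_0+2z)$. For $R\ge2r$, (22) also bounds $\|S_{B_{2r}}f\|_2$ independently of $R$ and $f$. Choosing first $r$ and then $R$ large in Lemma 1(b), we obtain, for all such $f$,
$$f(0)\le\psi':=\psi_\varepsilon(c_0+2z)+\varepsilon .$$

Equip the space $\{\rho<\infty\}\times H_R$ with the semi-norm $\max(\rho(f)/L,\ N^*(h)/\varepsilon)$. We have shown that the functional $(f,S_{B_R}f)\mapsto f(0)$, defined on a subspace, has norm at most $\psi'$. By the Hahn–Banach and Riesz theorems, it extends with the same bound to a functional $l(f)+(K,h)$, where $K\in H_R$. Necessarily $l(f)=f(0)-(K,f)$. Taking the suprema over $f$ and $h$ separately, we get
$$b(K)+\varepsilon N(K)\le\psi' .$$
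By Lemma 2, $\psi'\sim\psi_\varepsilon$ for each fixed $z$. Letting $z\to\infty$ slowly enough gives (5).

By (9), the error of the first type of $T_\varepsilon^*$ is at most $e^{-z^2/2}$. Let $f\in\Lambda_\varepsilon(C)$ with $C>1$. By symmetry we may assume that $f(t)\ge C\psi_\varepsilon$ at some $t\in[0,1]^d$. Translation invariance and (5) give, for small $\varepsilon$,
$$f_K(t)\ge C\psi_\varepsilon-b(K)+\varepsilon Z_K(t)>\varepsilon\mathbf E\|Z_K\|_\infty+2\varepsilon z\|K\|_2+\varepsilon Z_K(t).$$
Acceptance of $H_0$ therefore implies $Z_K(t)<-z\|K\|_2$, an event of probability at most $e^{-z^2/2}$. ∎

*Proof of Corollary 1.* The upper bound follows from (5) and $\|f_K-f\|_\infty\le b(K)+\varepsilon\|Z_K\|_\infty$.

For the lower bound use the mixture $\bar{\mathbf P}$ from the proof of Theorem 1. Given an estimator $\tilde f$, put $X=\min(\|\tilde f\|_\infty,C\psi_\varepsilon)$. Twice its maximal risk is at least
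$$\mathbf E_0X+\bar{\mathbf E}(C\psi_\varepsilon-X)\ge C\psi_\varepsilon\big(1-\tfrac12\mathbf E|\mathcal L-1|\big).$$
Let $\varepsilon\to0$, then $R\to\infty$, and then $C\uparrow1$. ∎

*Proof of Theorem 3.* The weight (6) is nondecreasing in each $|\xi_i|$, so Lemma 3 applies. It suffices to evaluate $\psi_\varepsilon^\square$. Put
$$n=\beta^{-1}\ln(1/\varepsilon),\quad\sigma^2=2\varepsilon^2n,\quad p_0=(L/\sigma)^{1/\beta},\quad\mathcal V=\frac{2^dp_0n^{d-1}}{(d-1)!}.$$
Then $\ln p_0\sim n$. We use the coordinates
$$p=\prod(1+|\xi_i|),\qquad x=p/p_0,\qquad s_i=\frac{\ln(1+|\xi_i|)}{\ln p},\qquad M=\max_is_i.$$
If $\nu$ denotes the uniform probability on the simplex, Lebesgue measure becomes
$$\mathcal V\,\big(n^{-1}\ln(p_0x)\big)^{d-1}dx\,\nu(ds),\qquad x>1/p_0 . \tag{23}$$
Also $2^{-\beta d}p^{2\beta}\le w\le p^{2\beta}$, and $w\sim p^{2\beta}$ when all $|\xi_i|\to\infty$.

Let $\theta=1-1/(2\beta)$ and $I_\beta=\pi/(2\beta\sin\frac\pi{2\beta})$. For $\lambda>0$,
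$$\int_0^\infty\frac{dx}{x^{2\beta}+\lambda}=\frac{I_\beta}{\lambda^{\theta}},\qquad
\int_0^\infty\frac{dx}{(x^{2\beta}+\lambda)^2}=\frac{\theta I_\beta}{\lambda^{1+\theta}},\qquad
\int_0^\infty\frac{x^{2\beta}dx}{(x^{2\beta}+\lambda)^2}=\frac{(1-\theta)I_\beta}{\lambda^{\theta}}. \tag{24}$$
Define
$$J=\mathbf E\,U^q(M),\qquad c=(2\beta-1)/J,\qquad\lambda(a)=c\,U^{q-1}(a),$$
extending $\lambda$ to $a=1$ by continuity. This function is nonincreasing. Since $q=\theta/(1+\theta)$, formula (20) gives
$$\lambda^{-1-\theta}=c^{-1-\theta}U,\qquad\mathbf E\lambda^{-\theta}(M)=c^{-\theta}J,\qquad1+d\int_0^1\lambda=2\beta . \tag{25}$$
Using $J^{1+\theta}=\kappa^\theta$, one checks that the square of the right side of (7) is
$$\Psi^2=(2\pi)^{-d}\,2\beta\,\sigma^2\,\mathcal V\,I_\beta\,c^{-\theta}J .$$

*Upper bound.* Fix $\delta>0$. Let $\lambda_1$ be a continuous, nonincreasing, compactly supported function on $[0,\infty)$ such that
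$$\lambda_1\ge\lambda\ \text{ on }[0,1],\qquad\lambda_1(2)>0,\qquad 1+d\int_0^\infty\lambda_1\le2\beta(1+\delta).$$
Put $a(\xi)=n^{-1}\ln\max(1,|\xi_1|,\dots,|\xi_d|)$. For a feasible $f$, the constraints for cubes state that
$$\int_{a(\xi)\le y}|\hat f|^2\le\sigma^2\,d\cdot y,\qquad y\ge0.$$
Integrating with respect to the measure $-d\lambda_1(y)$, we get
$$\int\lambda_1(a(\xi))|\hat f(\xi)|^2d\xi\le\sigma^2d\int_0^\infty\lambda_1 . \tag{26}$$
Let $G(\xi)=w(\xi)/L^2+\lambda_1(a(\xi))/\sigma^2$. The Cauchy–Schwarz inequality yields
$$f^2(0)\le(2\pi)^{-d}\Big(1+d\int_0^\infty\lambda_1\Big)\int\frac{d\xi}{G(\xi)} . \tag{27}$$

For fixed $x>0$ and fixed $s$ with positive coordinates, $\sigma^2G\to x^{2\beta}+\lambda_1(M)$. For small $\varepsilon$ we have $\sigma^2G\ge\lambda_1(2)$ when $x\le1$, and always $\sigma^2G\ge2^{-\beta d}x^{2\beta}$. The logarithmic factor in (23) is at most $(2+\ln_+x)^{d-1}$. By dominated convergence, (24) and (25),
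$$\int G^{-1}\sim\sigma^2\mathcal VI_\beta\,\mathbf E\lambda_1^{-\theta}(M)\le\sigma^2\mathcal VI_\beta c^{-\theta}J .$$
Hence the right side of (27) is at most $(1+\delta+o(1))\Psi^2$.

*Lower bound.* Fix $k>1$, and define
$$\hat f(\xi)=\frac{A_0\,I\{1/k\le x\le k\}}{x^{2\beta}+\lambda(M)},\qquad A_0^2=\frac{\sigma^2c^{1+\theta}}{\theta I_\beta\mathcal V},\quad A_0>0.$$
By (23)–(25),
$$\rho^2(f)\le(1+o(1))L^2\,\frac{1-\theta}\theta\,cJ=(1+o(1))L^2 .$$
If $\xi\in\Pi_b$ and $\hat f(\xi)\ne0$, then $s_i\le y_i:=\ln(2b_i)/\ln(p_0/k)$ for all $i$. Hence (23)–(25) and (21) give, uniformly in $b$,
$$\begin{aligned}\|S_{\Pi_b}f\|_2^2&\le(1+o(1))\sigma^2\,\mathbf E\big[U(M)I\{s_i\le y_i\text{ for all }i\}\big]\\&\le(1+o(1))\,2\varepsilon^2\ln\big(2^dv(\Pi_b)\big).\end{aligned}$$
The left side vanishes unless $2^dv(\Pi_b)\ge p_0/k$, and $p_0\to\infty$. So $f/(1+\delta)$ is feasible for small $\varepsilon$. Finally,
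$$f(0)\sim(2\pi)^{-d/2}A_0\mathcal V\ \mathbf E\int_{1/k}^k\frac{dx}{x^{2\beta}+\lambda(M)} .$$
As $k\to\infty$ the expectation tends to $I_\beta c^{-\theta}J$, and with this value the right side equals $\Psi$. This proves (7).

*Bounds for $\kappa$.* Let $d\ge3$. By (20), $\mathbf EU(M)=d$, and $U(M)$ is not constant. Thus $\kappa<d$ by Jensen's inequality. Also $\kappa\ge U(0)=d\cdot a_d/F(a_d)>1$.

For large $d$ put $y=2\ln d/(d-1)$, so that $\mathbf P(M>y)\le d(1-y)^{d-1}\le1/d$. Apply Hölder's inequality on $\{M\le y\}$ and on its complement. By (21),
$$J\le(d\cdot y)^q+d^{\,2q-1}.$$
Since $q<1/2$, this gives $\kappa=O(\ln d)$. ∎

## 5. Examples and extensions

### 5.1. Renormalizable classes

Suppose that (i)–(iv) hold and that
$$\rho\big(f(b^{\nu_1}t_1,\dots,b^{\nu_d}t_d)\big)=b^\alpha\rho(f),\qquad b>0,$$
where $\alpha>0$, $\nu_i>0$ and $\sum\nu_i=1$. We show that (3) then reduces to (2).

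Define $h\in(0,1)$ by $L^2h^{2\alpha+1}=2\varepsilon^2\ln(1/h)$, so that the right side of (2) is equivalent to $g^*Lh^\alpha$. Let $h^\nu$ be the diagonal matrix with entries $h^{\nu_i}$, and write $f(t)=Lh^\alpha g(h^{-\nu}t)$. The constraints of (3) become
$$\rho(g)\le1,\qquad\|S_{h^\nu B}\,g\|_2^2\le\frac{\ln v(B)}{\ln(1/h)} . \tag{28}$$
Taking $B=h^{-\nu}B_R$ gives $\|S_{B_R}g\|_2\le1+o(1)$ for every fixed $R$. By Lemma 1(b), with $r$ and then $R$ large, $g(0)\le g^*+o(1)$ uniformly over feasible $g$.

For the converse, first note that $g^*$ is unchanged if we require $\hat g$ to vanish near the origin. Indeed, apply Lemma 1(a), with $R=1$, to $h_0^\alpha g(h_0^{-\nu}t)$, and undo the scaling. The result has $\mathbf L_2$ norm at most 1, semi-norm at most $1+\delta+O(h_0^{\alpha+1/2})$, and value $g(0)+O(h_0^{1/2})$ at zero.

Fix such a function $g$, with $\|g\|_2\le1$ and $\rho(g)\le1$. By (8), only ellipsoids with $v(B)\ge c\,h^{-\min\nu_i}$ matter in (28). If also $v(B)\le h^{-(1-\delta)}$, then $|h^\nu B|=O(h^\delta)$, so the energy in (28) tends to zero uniformly. For larger $v(B)$ the right side is at least $1-\delta$. Thus $\sqrt{1-\delta}\,g$ is feasible for small $\varepsilon$, and (2) follows.

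**Example 1.** *Hölder and Sobolev classes on the line.* Let $\rho$ be the Hölder semi-norm of order $\beta>0$ (the case $p=\infty$), or let $\rho(f)=\|f^{(\beta)}\|_p$ with integer $\beta>1/p$. For $p=1$ we read this norm as total variation, so that the class is closed.

Conditions (i) and (ii) are clear, and $\alpha=\beta-1/p$. The standard Jackson bound $\tau(R)=O(R^{-\alpha})$ gives (iii). For $p\ge2$, condition (iv) holds with $\chi\equiv1$.

For $p<2$ take $\chi(t)=\chi_0(\gamma t)$, where $\chi_0$ is a Schwartz cut-off and $\gamma$ is small. The derivatives of $f-V_1f$ of order at most $\beta$ have $\mathbf L_p$ norms $O(\rho(f))$. Those of $V_Rf$ are uniformly bounded by $c(R)\|V_Rf\|_2$. Leibniz's rule now gives (iv). We recover the constant of Lepski and Tsybakov (2000) in model (1).

**Example 2.** *Anisotropic Hölder classes.* Let $\rho$ be the maximum over $i$ of the Hölder semi-norms of order $\beta_i$ in the variable $t_i$, taken uniformly in the other variables. The conditions are checked coordinate by coordinate, with $\chi\equiv1$. Formula (2) holds for all $\beta_1,\dots,\beta_d>0$, with $1/\alpha=\sum1/\beta_i$.

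### 5.2. Classes without renormalization

**Example 3.** *Mixed smoothness.* For $d=3$ we have $F(a)=1-3(1-a)^2$ on $[1/2,1]$, and $a_3=\sqrt{2/3}$. With $y=1-\sqrt{2/3}$,
$$\kappa=\frac1{2y}\Big(1+\frac{3qy^2}{2-q}\Big)^{1/q}.$$
For $\beta=1$ this is approximately $2.893$.

In every dimension the test can be written explicitly. In the notation of (27), take
$$\hat K(\xi)=(2\pi)^{-d/2}\,\frac{\lambda_1(a(\xi))}{\lambda_1(a(\xi))+\sigma^2w(\xi)/L^2}.$$
The Cauchy–Schwarz inequality gives $b^2(K)\le(2\pi)^{-d}\int wL^{-2}G^{-2}$. By duality, $\varepsilon N(K)=(K,h)$ for some $h$ satisfying (22). For fixed $z$, this $h$ satisfies (26) up to a factor $1+o(1)$. Hence
$$\varepsilon^2N^2(K)\le(1+o(1))\Big(d\int_0^\infty\lambda_1\Big)(2\pi)^{-d}\int\frac{\lambda_1(a(\xi))}{\sigma^2G^2(\xi)}\,d\xi .$$
Applying the Cauchy–Schwarz inequality once more, we find that $(b(K)+\varepsilon N(K))^2$ is at most $1+o(1)$ times the right side of (27). So these kernels satisfy (5) when $\delta\to0$ and $z\to\infty$ slowly enough.

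They are smoothing spline kernels whose smoothing parameter depends on the frequency. The limiting profile $\lambda$ is constant on $[0,1]$ exactly when $d\le2$.

**Example 4.** *Analytic functions.* Take $w(\xi)=e^{2\gamma|\xi|}$ in (4), with $\gamma>0$, and let $R=\gamma^{-1}\ln(1/\varepsilon)$. Then
$$\psi_\varepsilon\sim\varepsilon\,\big((2\pi)^{-d}|B_R|\cdot2d\ln R\big)^{1/2}.$$
For the upper bound, apply the Cauchy–Schwarz inequality on $B_{(1+\delta)R}$ and on its complement. The latter contributes $o(\varepsilon)$.

For the lower bound, take $\hat f$ constant on $B_{(1-\delta)R}\setminus B_{\delta R}$ and zero elsewhere, with $\|f\|_2^2=2(1-\delta)\varepsilon^2d\ln R$. Then $\rho(f)\to0$. An ellipsoid with $v(B)\le R^{d(1-\delta)}$ contains a vanishing fraction of the energy, and none unless $v(B)>\delta R$. So $f$ is feasible for small $\varepsilon$. For related results on estimation see Golubev, Levit and Tsybakov (1996).

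**Example 5.** *Condition (ii) cannot be dropped.* Let $d=1$, and put
$$H_k=\{\xi:0\le|\xi|-\exp(e^k)\le1\},\qquad k\ge1.$$
In (4), take $w=k^4$ on $H_k$ and $w=e^{|\xi|}$ elsewhere. Conditions (i), (iii) and (iv) hold. A function whose Fourier transform is a multiple of $I_{H_k}$, with $k=\lceil2\ln(1/\varepsilon)\rceil$, shows that $\psi_\varepsilon\ge c\ln^{-2}(1/\varepsilon)$.

On the other hand, consider the projection estimator on $[-m,m]\cup H_1\cup\dots\cup H_m$. Its bias is $O(m^{-3/2})$. Each frequency interval of length at most one contributes $O(\varepsilon)$ to the expected supremum of the noise, since shifting the interval to the origin does not change the modulus of the corresponding complex field. The sup-norm risk is therefore $O(m^{-3/2}+\varepsilon m)$. Testing is consistent at any separation of larger order than $\varepsilon^{3/5}$, so (3) does not even give the correct rate.

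### 5.3. Extension to derivatives

Let $\mathcal D$ be a partial derivative or a fractional power $(-\Delta)^{j/2}$ of the Laplacian, of order $j\ge0$. Assume (i), (ii) and (iv) with $\chi\equiv1$. Assume also (iii) with $\mathcal D(f-V_Rf)$ in place of $f-V_Rf$. Then Theorems 1 and 2 hold for separation in $\|\mathcal Df\|_\infty$, with $\mathcal Df(0)$ replacing $f(0)$ in (3) and in $b(K)$.

Only three points of the proofs change:

- In Lemma 1, the pointwise bounds are applied to $\mathcal DV_Rf$ and its gradient. They remain valid because the symbol of $\mathcal D$ is locally bounded.
- In Lemma 2, $\hat k$ is taken proportional to the conjugate symbol on $B_R\setminus B_4$.
- In the proof of Theorem 1, homogeneity gives $\mathcal D\bar g(0)=\mathcal Dg(0)\,\eta^{-1}\int_0^\eta e^{-y(j+d/2)}dy$. The last factor tends to 1 as $\eta\to0$.

## References

1. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer, New York (2007)
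2. Bertin, K.: Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. Bernoulli **10**, 873–888 (2004)
3. Bolthausen, E., Kistler, N.: On a nonhierarchical version of the generalized random energy model. Ann. Appl. Probab. **16**, 1–14 (2006)
4. Brutsche, J., Riepl, L.: Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668 (2026)
5. Clarkson, K.L.: New applications of random sampling in computational geometry. Discrete Comput. Geom. **2**, 195–222 (1987)
6. Datta, P., Sen, B.: Optimal inference with a multidimensional multiscale statistic. Electron. J. Statist. **15**, 5203–5244 (2021)
7. Donoho, D.L.: Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. Probab. Theory Relat. Fields **99**, 145–170 (1994a)
8. Donoho, D.L.: Statistical estimation and optimal recovery. Ann. Statist. **22**, 238–270 (1994b)
9. Donoho, D.L., Low, M.G.: Renormalization exponents and optimal pointwise rates of convergence. Ann. Statist. **20**, 944–970 (1992)
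10. Dümbgen, L., Spokoiny, V.G.: Multiscale testing of qualitative hypotheses. Ann. Statist. **29**, 124–152 (2001)
11. Fisher, R.A.: Tests of significance in harmonic analysis. Proc. Roy. Soc. London A **125**, 54–59 (1929)
12. Fujishige, S.: Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. **5**, 186–196 (1980)
13. Golubev, Yu.K., Levit, B.Y., Tsybakov, A.B.: Asymptotically efficient estimation of analytic functions in Gaussian noise. Bernoulli **2**, 167–181 (1996)
14. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
15. Ingster, Yu.I.: Asymptotically minimax hypothesis testing for nonparametric alternatives, I, II, III. Math. Methods Statist. **2**, 85–114, 171–189, 249–268 (1993)
16. Ingster, Yu.I., Sapatinas, T.: Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936 (2009)
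17. Korostelev, A.P.: Asymptotically minimax regression estimator in the uniform norm up to exact constant. Theory Probab. Appl. **38**, 737–743 (1993)
18. Lepski, O.V.: On asymptotically exact testing of nonparametric hypotheses. CORE Discussion Paper 9329, Université Catholique de Louvain (1993)
19. Lepski, O.V., Tsybakov, A.B.: Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. Probab. Theory Relat. Fields **117**, 17–48 (2000)
20. Marcus, M.B., Pisier, G.: Random Fourier Series with Applications to Harmonic Analysis. Princeton University Press (1981)
21. Rohde, A.: Adaptive goodness-of-fit tests based on signed ranks. Ann. Statist. **36**, 1346–1374 (2008)
22. Taikov, L.V.: Kolmogorov type inequalities and the best formulas of numerical differentiation. Math. Notes **4**, 233–238 (1968)
23. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, 264–280 (1971)
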